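# The Price of Differentiability in Exact Penalty Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard differentiable exact penalties for problems with $m$ constraints either solve a linear system at every evaluation or carry $m$ additional variables. We determine how far this cost can be reduced. Suppose that a penalty has $k$ auxiliary variables and an $\alpha$-Hölder gradient, and that it is evaluated deterministically with $q$ products by the constraint Jacobian or its transpose. If it reproduces the solutions and optimal values of an open set of least-norm problems, then $q\ge m-k/\alpha$. For $k=0$, differentiability alone forces $q\ge m$, which Fletcher's penalty attains. The general bound is sharp up to four products. To show this, we construct penalties for $\mathcal C^3$ equality constrained problems with linearly independent constraint gradients that are exact for global minimizers on a given ball. In particular, one auxiliary variable and three products suffice for continuous differentiability. Finally, with no auxiliary variables and more variables than constraints, we prove that a differentiable exact penalty computed by rational operations and comparisons requires $\Omega(m^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication.

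**Keywords** Exact penalty · Multipliers estimate · Exact augmented Lagrangian · Oracle complexity · Algebraic complexity

## 1 Introduction

An exact penalty turns a constrained problem into one unconstrained minimization. Nondifferentiable exact penalties cost no more to evaluate than the problem functions, while differentiable ones contain an estimate of the Lagrange multipliers. In the Gauss–Newton method of Andreani, Fukuda and Silva [1], every trial point of the line search therefore requires a least squares solve. Their conclusion singles out this expense for further investigation.

We ask whether a better formula could remove it, possibly with the help of a few extra variables. Our lower bounds already hold for the problems $\min\{\|x\|^2/2: Ax=b\}$ with $A\in\mathbb R^{m\times n}$, where $(A,b)$ ranges over an arbitrarily small open set. They are thus unrelated to nonconvexity or degeneracy. The main results are the following.

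1. If a penalty with $k$ auxiliary variables has an $\alpha$-Hölder gradient, reproduces solutions and optimal values, and is evaluated with $q$ Jacobian products, then
$$q+k/\alpha\ \ge\ m .$$
So, with a Lipschitz gradient, every constraint costs either a variable or a product. If $k=0$, differentiability at the solution already gives $q\ge m$ (Theorem 5.1).

2. For all $k$ and $\alpha$, this bound is attained up to four products by a penalty that is exact for global minimizers of regular equality constrained problems (Theorem 4.1 and Corollary 5.1).

3. Let $k=0$ and $n>m$, and drop the requirement on optimal values. Avoiding spurious stationary points still costs at least $m/2-1$ products (Theorem 5.2). Moreover, a rational program needs $\Omega(m^\omega)$ operations merely to be differentiable with a strict local minimum at the solution (Theorem 6.1).

Section 2 reviews earlier work and defines the model. Sections 3 and 4 contain the construction and its analysis. The lower bounds, which can be read independently, are proved in Sects. 5 and 6.

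## 2 Preliminaries

We work with the problem
$$\min\ f(x)\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb R^n: h(x)=0\},\tag{NLP}$$
where $h:\mathbb R^n\to\mathbb R^m$ has Jacobian $Jh$. The Lagrangian is $L(x,\mu):=f(x)+\langle\mu,h(x)\rangle$. Unmarked norms are Euclidean or spectral, and $e_i$ is the $i$-th coordinate vector. For $\alpha\in(0,1]$, a function is $\mathcal C^{1,\alpha}$ if its gradient is $\alpha$-Hölder. The letter $C$ denotes positive constants that may change from line to line.

Zangwill's exact penalty [2] adds a function of the constraint values to $f$. It is classical that penalties of this form must be nondifferentiable when the multiplier is nonzero [3]. Fletcher [4] obtained differentiability by inserting the least squares multiplier in an augmented Lagrangian. This idea was developed by Glad and Polak [5], Di Pillo and Grippo [6], Lucidi [7], and in [1]. The exact augmented Lagrangians of Di Pillo and Grippo [8] avoid the linear system by treating all $m$ multipliers as variables.

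Several later works reduce these costs. Estrin et al. [9] evaluate Fletcher's function with one factorization or with an iterative solver. Constraint dissolving functions [10, 11] can exploit special structure of the constraints. Huyer and Neumaier [12] use a single extra variable, but their function is singular where that variable vanishes, which is where the solutions lie; see also [13]. Smoothing a nondifferentiable penalty, as in [14], is cheap but gives approximate solutions. We know of no earlier lower bound covering penalties of arbitrary form that use derivatives or auxiliary variables.

**Definition 2.1** A *product* is the computation of one vector $Jh(x')v$, $Jh(x')^Tu$ or $h(x')$, for chosen $x',u,v$. A *penalty with $k$ auxiliary variables and $q$ products* is a deterministic procedure that receives $(x,y)\in\mathbb R^n\times\mathbb R^k$ and $h(x)$, has free access to $f$, requests at most $q$ products adaptively, and returns a number $w(x,y)$. Its requests and its output are Borel functions of the information received.

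No continuity with respect to the problem data is required. Penalty parameters are constants of the procedure.

Our *test problems* are the pairs $p=(A,b)$, with $A$ of full row rank, standing for
$$f(x)=\tfrac12\|x\|^2,\qquad h(x)=Ax-b .$$
We write $x_p$, $\mu_p$ and $f_p$ for the solution, the multiplier and the optimal value, so that $x_p=-A^T\mu_p$. We write $w_p$ for the penalty. Here every product amounts to computing some $Av$ or $A^Tu$. Access to higher derivatives would add nothing.

**Definition 2.2** Let $\mathcal O$ be a nonempty open set of test problems.

(a) A penalty is *value-exact* on $\mathcal O$ if there is $\rho>0$ such that, for each $p\in\mathcal O$, we have $w_p(x,y)\ge f_p$ whenever $\|x-x_p\|<\rho$, and $w_p(x_p,y_p)=f_p$ for some $y_p$.

(b) A penalty with $k=0$ is *stationary-exact* on $\mathcal O$ if there is $\rho>0$ such that the following holds for each $p\in\mathcal O$. On the ball $\|x-x_p\|<\rho$, the function $w_p$ is differentiable, is minimized at $x_p$, and has no other stationary point satisfying $Ax=b$.

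Fletcher's penalty has both properties when $\mathcal O$ is small and its parameter is large. It uses $m$ products, namely the rows of $Jh(x)$. For the penalty of [1], the corresponding facts about values and stationary points are Lemma 4.2 and Corollary 4.2 there.

If $\mu_p>0$ on $\mathcal O$, replacing $Ax=b$ with $Ax\le b$ changes neither $x_p$ nor $f_p$. Hence Theorems 5.1, 5.2 and 6.1 also apply to penalties for inequality constraints.

## 3 Constructing a Penalty with Few Auxiliary Variables

The idea is to encode $\ell$ multipliers in $k$ variables by a space-filling map, and to compute the others by least squares. Such a map is rough, so we smooth it at a scale determined by the KKT residual. Space-filling curves are an established tool in global optimization [15], and the variable-scale smoothing is in the spirit of Whitney's example [16].

**Assumption 3.1** The functions $f$ and $h$ are $\mathcal C^3$, the matrix $Jh(x)$ has full row rank for all $x\in X$, and $S$ is a closed ball containing a global solution of (NLP).

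This assumption is in force in Sects. 3 and 4. Fix $\alpha\in(0,1]$, integers $k,\ell$ with
$$1\le\ell\le m,\qquad \alpha\ell<k,$$
and a parameter $c\ge\max\{1,\max_S\|Jh\|\}$.

**Lemma 3.1** *There is a surjection $\Gamma:\mathbb R^k\to[-c,c]^\ell$ with $\|\Gamma(y)-\Gamma(y')\|\le c^{-1}\|y-y'\|^\alpha$.*

*Proof* Let $\theta:=2^{-k/\alpha}<2^{-\ell}$. Let $\pi$ be a bijection from $\{0,\dots,2^\ell-1\}^k$ to $\{0,\dots,2^k-1\}^\ell$, and consider the map
$$\sum_{j\ge1}\theta^jd_j\ \longmapsto\ \sum_{j\ge1}2^{-kj}\pi(d_j).$$
Suppose that two digit sequences first differ at position $j$. In the maximum norm, the left sums differ by at least $\theta^j(1-2^\ell\theta)/(1-\theta)$, and the right sums by at most $2^k\theta^{\alpha j}$. Thus the map is well defined and $\alpha$-Hölder, and its image is $[0,1]^\ell$.

Extend each coordinate to $\mathbb R^k$ by McShane's extension theorem and truncate it to $[0,1]$. An affine change in the image and a dilation of $y$ give the result. □

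Let $\varepsilon_j:=4^{-j}$ for $j\ge0$. Let $\Gamma_j$ be the convolution of $\Gamma$ with a standard mollifier of radius $\varepsilon_j^{1/\alpha}$. It takes values in $[-c,c]^\ell$, and
$$\|\Gamma_j-\Gamma\|\le\varepsilon_j/c,\qquad \|D^i\Gamma_j\|\le C\varepsilon_j^{1-i/\alpha}\quad(i=1,2).\tag{1}$$

Split $Jh(x)$ into its first $m-\ell$ rows $J_1$ and its last $\ell$ rows $J_2$. The matrix $N:=J_1J_1^T+\|h(x)\|^2I$, regularized as in [7], is positive definite for all $x$. For $\eta\in\mathbb R^\ell$, define
$$\mu(x,\eta):=\big(-N^{-1}J_1(\nabla f(x)+J_2^T\eta),\ \eta\big),$$
$$g(x,\eta):=\nabla f(x)+Jh(x)^T\mu(x,\eta)=(I-J_1^TN^{-1}J_1)(\nabla f(x)+J_2^T\eta).$$
Both maps are $\mathcal C^2$ and affine in $\eta$, and $g(x,\cdot)$ is $c$-Lipschitz for $x\in S$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Put
$$\psi_j(x,y):=\chi\Big(\frac{\|g(x,\Gamma_j(y))\|}{\varepsilon_j}\Big)\,\chi\Big(\frac{\|h(x)\|^\alpha}{\varepsilon_j}\Big),$$
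$$\hat\eta(x,y):=\Gamma_0(y)+\sum_{j\ge0}\psi_j(x,y)\big(\Gamma_{j+1}(y)-\Gamma_j(y)\big).$$
The penalty is $w_c(x,y):=F(x,\hat\eta(x,y))$, where
$$F(x,\eta):=L(x,\mu(x,\eta))+c^2\|h(x)\|^{1+\alpha}+\|g(x,\eta)\|^{1+1/\alpha}.\tag{2}$$
Its analysis rests on the residual
$$R(x,y):=\max\{\|g(x,\Gamma(y))\|,\ \|h(x)\|^\alpha\},$$
which is bounded and $\alpha$-Hölder on $S\times\mathbb R^k$.

**Proposition 3.1** *The following statements hold on $S\times\mathbb R^k$.*

(a) *$\hat\eta\in[-c,c]^\ell$ and $\|\hat\eta-\Gamma\|\le R$.*

(b) *Where $R>0$, the map $\hat\eta$ is $\mathcal C^2$ and $\|D^i\hat\eta\|\le CR^{1-i/\alpha}$ for $i=1,2$.*

(c) *$w_c$ can be evaluated with $m-\ell+3$ products.*

*Proof* (a) By (1), $\|g(x,\Gamma_j(y))-g(x,\Gamma(y))\|\le\varepsilon_j$. Hence $\psi_j=1$ if $R\le\varepsilon_j$, and $\psi_j=0$ if $R\ge4\varepsilon_j$. If $R=0$, it follows that $\hat\eta=\Gamma$. Otherwise, with $j$ the least index such that $\varepsilon_j<R$,
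$$\hat\eta=(1-\psi_j)\Gamma_j+\psi_j\Gamma_{j+1}.\tag{3}$$
The claim now follows from (1).

(b) Near a point with $R>0$, the index in (3) takes at most two consecutive values, and for these $\varepsilon_j$ is comparable to $R$. So the series reduces locally to a finite sum involving only scales comparable to $R$.

The two factors of $\psi_j$ are fixed smooth compactly supported functions of $g(x,\Gamma_j(y))/\varepsilon_j$ and of $h(x)/\varepsilon_j^{1/\alpha}$. By (1) and $\alpha\le1$, the $i$-th derivatives of both arguments are $O(\varepsilon_j^{-i/\alpha})$. Thus $\|D^i\psi_j\|\le C\varepsilon_j^{-i/\alpha}$, and the product rule and (1) give the bound.

(c) The rows of $J_1$ require $m-\ell$ products. The product $J_2^T\Gamma(y)$ gives $R$, and hence $j$. By (3), the products $J_2^T\Gamma_j(y)$ and $J_2^T\Gamma_{j+1}(y)$ then determine $\psi_j$, $J_2^T\hat\eta$ and (2). □

## 4 Smoothness and Exactness Results

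We first check that the roughness of $\Gamma$ does not destroy differentiability.

**Proposition 4.1** *The function $w_c$ is $\mathcal C^{1,\alpha}$ on $S\times\mathbb R^k$.*

*Proof* Write $z=(x,y)$, and let $H>0$ be a Hölder constant of $R$. We use the following criterion. Suppose that a map $G$ differs from an $\alpha$-Hölder map by at most $CR$, and that $G$ is $\mathcal C^1$ with $\|DG\|\le CR^{1-1/\alpha}$ where $R>0$. Then $G$ is $\alpha$-Hölder.

To see this, let $\delta:=\|z-z'\|$. If $R(z)\le2H\delta^\alpha$, then $R(z')\le3H\delta^\alpha$ and the first hypothesis suffices. Otherwise $R>H\delta^\alpha$ on the segment $[z,z']$, so $\|DG\|\le C\delta^{\alpha-1}$ there, and we integrate.

By the criterion and Proposition 3.1, $\hat\eta$ is $\alpha$-Hölder. Next,
$$\nabla_\eta F=(D_\eta\mu)^Th+(1+1/\alpha)\|g\|^{1/\alpha-1}(D_\eta g)^Tg,\tag{4}$$
where $D_\eta\mu$ and $D_\eta g$ depend only on $x$. Put $\phi(z):=\nabla_\eta F(x,\hat\eta(z))$. Since $\|g(x,\hat\eta)\|\le CR$ and $\|h\|\le R^{1/\alpha}$, we have, where $R>0$,
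$$\|\phi\|\le CR^{1/\alpha},\qquad \|D\phi\|\le C+CR^{1/\alpha-1}(1+\|D\hat\eta\|)\le C .$$
Define $G:=(D\hat\eta)^T\phi$ where $R>0$, and $G:=0$ elsewhere. Proposition 3.1(b) gives $\|G\|\le CR$ and, where $R>0$, $\|DG\|\le CR^{1-1/\alpha}$. So $G$ is $\alpha$-Hölder.

We claim that
$$\nabla w_c(z)=\big(\nabla_xF(x,\hat\eta(z)),0\big)+G(z).\tag{5}$$
Where $R>0$, this is the chain rule. Let $R(z_0)=0$ and $\delta:=\|z-z_0\|\le1$. Then $\|h(x)\|\le C\delta$, and $\|g(x,\eta)\|\le C\delta^\alpha$ for $\eta$ between $\hat\eta(z_0)$ and $\hat\eta(z)$. By (4),
$$|F(x,\hat\eta(z))-F(x,\hat\eta(z_0))|\le C\delta^{1+\alpha},$$
which proves (5) at $z_0$. Finally, $\nabla_xF$ is $\alpha$-Hölder in $x$ and Lipschitz in $\eta$, so the right side of (5) is $\alpha$-Hölder. □

**Theorem 4.1** *Let Assumption 3.1 hold, let $1\le\ell\le m$ and $\alpha\ell<k$, and let $f^*$ be the optimal value of* (NLP). *For all sufficiently large $c$, the penalty $w_c$ is $\mathcal C^{1,\alpha}$ on $S\times\mathbb R^k$, uses at most $m-\ell+3$ products, and has minimum value $f^*$ on that set. The $x$-components of its global minimizers there are exactly the global solutions of* (NLP) *in $S$.*

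*Proof* Only exactness remains to be shown. The rank assumption and compactness give $\tau$ such that $\operatorname{dist}(x,X)\le\tau\|h(x)\|$ on $S$.

Fix $(x,y)\in S\times\mathbb R^k$, and let $\bar x\in X$ be nearest to $x$. Abbreviate $\mu=\mu(x,\hat\eta)$, $g=g(x,\hat\eta)$ and $h=h(x)$. Since $\|\mu\|=O(c)$ uniformly, Taylor's formula gives a constant $C_0$, independent of $c$, with
$$f^*\le L(\bar x,\mu)\le L(x,\mu)+\tau\|g\|\|h\|+C_0c\|h\|^2 .$$
By Young's inequality, $\tau\|g\|\|h\|\le\|g\|^{1+1/\alpha}+\tau^{1+\alpha}\|h\|^{1+\alpha}$. Therefore
$$w_c(x,y)\ge f^*+\Big(c^2-\tau^{1+\alpha}-C_0c\max_S\|h\|^{1-\alpha}\Big)\|h(x)\|^{1+\alpha}.$$
The coefficient is positive for large $c$. Hence $w_c\ge f^*$, and equality implies $h(x)=0$ and $f(x)\le w_c(x,y)=f^*$.

Conversely, the multipliers of the global solutions in $S$ form a bounded set. Let $x^*$ be such a solution. For large $c$, the last $\ell$ components of its multiplier equal $\Gamma(y^*)$ for some $y^*$. Then $R(x^*,y^*)=0$ and $w_c(x^*,y^*)=f^*$. □

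Taking $k=1$, $\ell=m$ and $\alpha<1/m$ gives a continuously differentiable penalty with one auxiliary variable, three products and no linear system. We make no claim about its local minimizers and do not propose it as a numerical method. Its role is to show that the exponent $\alpha$ must appear in the lower bound.

## 5 Lower Bounds on the Number of Products

Consider a run of a procedure that accesses a matrix $B$ through products. We denote by $V$ the span of the vectors multiplied by $B$, and by $U$ the span of those multiplied by $B^T$. If $u\perp U$ and $v\perp V$, adding a multiple of $uv^T$ to $B$ changes none of the answers, and so does not change the run.

For a unit vector $a$, let $\operatorname{vol}(a,B|V)$ be the volume of the parallelepiped spanned by $a$ and the images under $B$ of an orthonormal basis of $V$. For $B$ in a bounded set,
$$\operatorname{vol}(a,B|V)\le C\operatorname{dist}(a,BV),\qquad \operatorname{vol}(a,B|V)\le C\|Bv\|\quad(v\in V,\ \|v\|=1).\tag{6}$$

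The first lemma shows that few products rarely make these volumes small. The Gaussian conditioning in its proof is standard in matrix–vector lower bounds [17, 18].

**Lemma 5.1** *Let a Borel procedure request at most $q<m$ products with $B\in\mathbb R^{m\times m}$. Fix unit vectors $a,a'$, and put*
$$\Delta(B):=\operatorname{vol}(a,B|V)\,\operatorname{vol}(a',B^T|U).$$
*If $0<s<m-q$, the set $\{B:\|B\|\le\Lambda,\ \Delta(B)\le\varepsilon\}$ has Lebesgue measure at most $C\varepsilon^s$, where $C$ depends only on $m$, $q$, $s$ and $\Lambda$.*

*Proof* We may skip requests whose answers are already determined by linearity. We may also assume that each requested vector has norm one and is orthogonal to the earlier ones of the same type.

Give $B$ independent standard Gaussian entries, and let $U_j,V_j$ be the spans after $j$ products. Conditionally on the first $j$ answers, $B$ is distributed as a known matrix plus $\Pi_{U_j^\perp}G\,\Pi_{V_j^\perp}$, where $G$ is standard Gaussian and $\Pi$ denotes orthogonal projection. This follows by induction, because $Gv$ and $G(I-vv^T)$ are independent for a fixed unit vector $v$.

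If the $j$-th product is $Bv$, put
$$\delta_j:=\operatorname{dist}(Bv,\ U_{j-1}+BV_{j-1}+\mathbb Ra).$$
If it is $B^Tu$, put
$$\delta_j:=\operatorname{dist}(B^Tu,\ V_{j-1}+B^TU_{j-1}+\mathbb Ra').$$
If the procedure has stopped, put $\delta_j:=1$. Writing each volume as a product of successive distances gives $\Delta\ge\delta_1\cdots\delta_q$.

The subspaces above have dimension at most $q$. So, given the past and unless the procedure has stopped, $\delta_j$ is the norm of a shifted standard Gaussian vector of dimension at least $m-q$. Thus the conditional probability of $\delta_j\le\varepsilon$ is at most $C\varepsilon^{m-q}$, and the conditional expectation of $\delta_j^{-s}$ is at most $C$. It follows that $\mathbb E\,\Delta^{-s}\le C$. Markov's inequality completes the proof, since the Gaussian density is bounded below on $\{\|B\|\le\Lambda\}$. □

The second lemma links exactness to linear algebra. To return a value close to $f_p$, a value-exact procedure must nearly find either the multiplier or the step to the solution.

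**Lemma 5.2** *Let $n=m$, $p=(A,b)$ and $0<\gamma\le1/(2\|A^{-1}\|)$. Let $U,V$ come from the evaluation of $w_p(x,y)$. Then there is a test problem $p'=(A',b')$ such that $\|A'-A\|\le\gamma$, $\|x-x_{p'}\|\le2\|x-x_p\|$, $w_{p'}(x,y)=w_p(x,y)$, and*
$$f_{p'}\ge f_p+\frac\gamma2\operatorname{dist}(\mu_p,U)\operatorname{dist}(x-x_p,V).$$

*Proof* If one of the distances vanishes, take $p'=p$. Otherwise choose unit vectors $u\perp U$ and $v\perp V$ with
$$\langle u,-\mu_p\rangle=\operatorname{dist}(\mu_p,U),\qquad\langle v,x-x_p\rangle=\operatorname{dist}(x-x_p,V).$$
Set $A':=A+\gamma uv^T$ and $b':=b+\gamma uv^Tx$. The vector $h(x)$ and all the answers are unchanged, so $w_{p'}(x,y)=w_p(x,y)$. The Sherman–Morrison formula gives
$$x_{p'}-x_p=\frac{\gamma\langle v,x-x_p\rangle}{1+\gamma v^TA^{-1}u}\,A^{-1}u,$$
and the denominator lies in $[1/2,3/2]$. Hence $\|x_{p'}-x_p\|\le\|x-x_p\|$. The last claim follows from $f_{p'}\ge f_p+\langle x_p,x_{p'}-x_p\rangle$ and $\langle x_p,A^{-1}u\rangle=\langle-\mu_p,u\rangle$. □

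The optimal auxiliary vector $y_p$ may depend on the problem in any way, so it could reveal the multiplier to the procedure. We handle this by rounding $y_p$ to a grid. Smoothness limits the resulting increase of the penalty, while the size of the grid limits what the rounded vector can reveal.

**Theorem 5.1** *Let a penalty with $k$ auxiliary variables and $q$ products be value-exact on a nonempty open set $\mathcal O$.*

(a) *If each $w_p$ is $\mathcal C^{1,\alpha}$ near $(x_p,y_p)$, then $q\ge m-k/\alpha$.*

(b) *If $k=0$ and each $w_p$ is differentiable at $x_p$, then $q\ge m$.*

*The Hölder constant and the neighborhood in* (a) *may depend on $p$.*

*Proof* We may suppose that $q<m$. Choose $(A_0,b_0)\in\mathcal O$ with $b_0\ne0$, and write $A_0=B_0Q$, where $Q$ has $m$ orthonormal rows. Restricting to problems $(BQ,b)$ and to points in the range of $Q^T$ reduces the proof to the case $n=m$.

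Identify $p$ with $(A,x_p)$, and let $\mathcal K\subset\mathcal O$ be a closed ball on which $x_p\ne0$. Fix a small $\gamma>0$. If $p\in\mathcal K$ and $\|x-x_p\|$ is small, uniformly in $p$, then the problem $p'$ of Lemma 5.2 lies in $\mathcal O$ and $\|x-x_{p'}\|<\rho$. Value-exactness for $p'$ gives
$$w_p(x,y)-f_p\ge\frac\gamma2\operatorname{dist}(\mu_p,U)\operatorname{dist}(x-x_p,V).\tag{7}$$

For $N\ge1$, let $\mathcal K(N,t,\varepsilon)$ be the set of $p\in\mathcal K$ such that $\|y_p\|\le N$ and
$$w_p(x,y)\le f_p+\varepsilon t\quad\text{whenever }\|(x,y)-(x_p,y_p)\|_\infty\le2t .$$
Fix $0<s<m-q$. We claim that, for small $t$ and all $\varepsilon\ge t$, its outer measure satisfies
$$|\mathcal K(N,t,\varepsilon)|\le C\,(N/t)^k\,\varepsilon^s,\tag{8}$$
with $C$ independent of $N$, $t$ and $\varepsilon$.

Given $p$ in this set, choose $(x,y)\in t\mathbb Z^{m+k}$ with $t\le\|x-x_p\|_\infty\le2t$ and $\|y-y_p\|_\infty\le t$. Put $r:=h(x)=A(x-x_p)$, $a:=r/\|r\|$ and $a':=x/\|x\|$. Then $\|r\|$ is comparable to $t$, and $\|x\|$ is bounded away from zero. Using $x_p=-A^T\mu_p$, we get
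$$\operatorname{dist}(a,AV)\le\frac Ct\operatorname{dist}(x-x_p,V),\qquad\operatorname{dist}(a',A^TU)\le C\big(\operatorname{dist}(\mu_p,U)+t\big).$$
By (6) and (7), $\Delta(A)\le C(\varepsilon+t)\le C\varepsilon$.

Now fix the grid point $(x,y)$ and change variables from $(A,x_p)$ to $(A,r)$. The Jacobian of this change is bounded above and below on $\mathcal K$. For each fixed $r\neq0$, the vectors $a,a'$ are fixed and the procedure sees $A$ only through products. By Lemma 5.1 and Fubini's theorem, the problems assigned to this grid point lie in a set of measure at most $Ct^m\varepsilon^s$. At most $Ct^{-m}(N/t)^k$ grid points are used, which proves (8).

(a) Suppose that $k<\alpha(m-q)$, and choose $s<m-q$ with $k<\alpha s$. The gradient of $w_p$ vanishes at $(x_p,y_p)$. So, for each $p$, there is an integer $N$ such that $p\in\mathcal K(N,t,Nt^\alpha)$ for all $t\le1/N$. For fixed $N$, (8) bounds the outer measure of these problems by $O(t^{\alpha s-k})$, which tends to zero with $t$. Thus $\mathcal K$ is a countable union of null sets, a contradiction.

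(b) Take $s=1/2$ and fix $\varepsilon>0$. By differentiability, the sets $\bigcap_{t\le1/j}\mathcal K(1,t,\varepsilon)$ increase to $\mathcal K$ as $j\to\infty$. By (8) and the continuity of outer measure from below, $|\mathcal K|\le C\sqrt\varepsilon$. Letting $\varepsilon\to0$ gives a contradiction. □

*Remark* If the penalty is continuous in the data, its parameter may depend on the problem. More precisely, let $w^1,w^2,\dots$ have the same $k$ and $q$, with each $w_p^c(x,y)$ continuous in $p$. Suppose that, for each $p$ and all large $c$, the function $w^c_p$ has minimum value $f_p$, attained at some $(x_p,y_p)$ with the smoothness in (a) or (b). After the reduction to $n=m$, the closed sets $\{p: w^c_p\ge f_p\text{ for all }c\ge j\}$ cover $\mathcal O$. By Baire's theorem, one of them contains a ball. If the bound failed, the proof above would show that, for each $c\ge j$, the remaining properties hold only on a null subset of a smaller ball. This is impossible, so the same bounds hold.

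**Corollary 5.1** *Let $q^*$ be the least number of products of a $\mathcal C^{1,\alpha}$ penalty with $k$ auxiliary variables that is value-exact on some neighborhood of a given test problem. Then*
$$m-k/\alpha\ \le\ q^*\ \le\ \max\{3,\ m-k/\alpha+4\},$$
*and $q^*=m$ when $k=0$.*

*Proof* The lower bound is Theorem 5.1. If $k/\alpha\le1$, use Fletcher's penalty. Otherwise use Theorem 4.1 with the largest admissible $\ell$, which is at least $\min\{m,k/\alpha-1\}$, and with $S$ centered at the solution. The threshold for $c$ in its proof is uniform over nearby test problems. Since $Jh$ is constant, Propositions 3.1 and 4.1 apply on every ball with the same $c$. □

We next drop the requirement on optimal values. The following lemma turns a stationary-exact penalty into a test for singular matrices.

**Lemma 5.3** *Let $n>m$, and let $w$ be stationary-exact on $\mathcal O$. There are a point $x_0$, an open ball $\mathcal B\subset\mathbb R^{m\times m}$ centered at a matrix of rank $m-1$, and an affine map $B\mapsto p(B)=(A(B),b_0)$ from $\mathcal B$ to $\mathcal O$ with the following properties. We have $A(B)x_0=b_0$, and a product with $A(B)$ reduces to one with $B$. Moreover, the differences*
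$$E_d(B,t):=w_{p(B)}(x_0+td)-w_{p(B)}(x_0),\qquad d\in\{\pm e_1,\dots,\pm e_n\},$$
*satisfy:*

(a) *if $B$ is singular, then $E_d(B,t)\ge0$ for all $d$ and all $t\in(0,\rho)$;*

(b) *if $B$ is nonsingular, then there is $d$ such that $E_d(B,t)<0$ for all small $t>0$.*

*Proof* Take $(A_0,b_0)\in\mathcal O$ with $b_0\ne0$, and let $x_0$ be its solution. Choose an $(m+1)$-dimensional subspace $Z$ containing the rows of $A_0$, and hence $x_0$. Let the rows of $Q$ be an orthonormal basis of $Z\cap x_0^\perp$, and put
$$A(B):=b_0x_0^T/\|x_0\|^2+BQ,\qquad B_0:=A_0Q^T.$$
Then $A(B_0)=A_0$. For $B$ near $B_0$, the point $x_0$ is feasible and lies within $\rho$ of the solution.

It is the solution if and only if it belongs to the range of $A(B)^T$. This means that $B^T\nu=0$ and $\langle b_0,\nu\rangle=\|x_0\|^2$ for some $\nu$. Since $A(B)$ has full row rank, $\langle b_0,\cdot\rangle$ is injective on $\ker B^T$. So $x_0$ is the solution exactly when $B$ is singular, and then $B$ has rank $m-1$. For nonsingular $B$, the gradient of the penalty at $x_0$ is nonzero. Both (a) and (b) follow. □

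**Theorem 5.2** *If $n>m$, a penalty that is stationary-exact on a nonempty open set uses $q\ge m/2-1$ products.*

*Proof* Suppose instead that $2q+1\le m-2$. Let $\mathcal B'\subset\mathcal B$ be a smaller concentric closed ball on which the second smallest singular value is bounded away from zero. Choose $\gamma>0$ so that rank-one changes of norm at most $\gamma$ take $\mathcal B'$ into $\mathcal B$.

The singular matrices form a smooth hypersurface through the center. Thus, for small $\varepsilon$, the nonsingular $B\in\mathcal B'$ with smallest singular value $\sigma\le\varepsilon$ form a set of measure at least $\varepsilon/C$. By Lemma 5.3(b), there are $d$ and $t\in(0,\rho)$ such that $E_d(B,t)<0$ on a subset $\mathcal S$ containing at least a fraction $1/(4n)$ of this measure. Computing $E_d(B,t)$ takes at most $2q+1$ products, one of which gives $h(x_0+td)$. Let $U,V$ and $\Delta$ refer to this computation, with $a=a'=e_1$.

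Let $B\in\mathcal S$, and let $u\perp U$ and $v\perp V$ be unit vectors. For $|\tau|\le\gamma$, the matrix $B+\tau uv^T$ gives the same negative value of $E_d$. By Lemma 5.3(a), it is nonsingular. Its determinant is $(1+\tau v^TB^{-1}u)\det B$, so
$$|v^TB^{-1}u|<1/\gamma .$$
Write $B^{-1}=\sigma^{-1}v_0u_0^T+O(1)$, where $u_0,v_0$ are unit singular vectors. Put $\delta_U:=\operatorname{dist}(u_0,U)$ and $\delta_V:=\operatorname{dist}(v_0,V)$. Maximizing over $u$ and $v$ gives $\delta_U\delta_V\le C\sigma$.

We also have $\operatorname{vol}(a,B|V)\le C(\sigma+\delta_V)$. This is trivial if $\delta_V>1/2$, and otherwise follows from (6) applied to the normalized projection of $v_0$ onto $V$. The same argument applies to $B^T$. Hence
$$\Delta(B)\le C(\sigma+\delta_U)(\sigma+\delta_V)\le C\varepsilon .$$
Lemma 5.1 with $s=3/2$ now gives $\varepsilon/C\le|\mathcal S|\le C\varepsilon^{3/2}$, with constants independent of $\varepsilon$. This fails for small $\varepsilon$. □

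The proof of Theorem 5.1 uses points arbitrarily close to the solution. At a fixed distance, Lemma 5.2 and Nemirovsky's resisting oracle [19] give a bound of the same order as the iteration count of a Krylov solver.

**Proposition 5.1** *Let $n=m$, $k=0$, $\kappa\ge2$ and $0<\varepsilon\le1/2$. Consider the test problems with $\|x_p\|\le2$ and with the singular values of $A$ in $[1/(2\kappa),3]$. Suppose that*
$$f_p\le w_p(x)\le f_p+M\|x-x_p\|^2\quad\text{for }\|x-x_p\|\le1,$$
*and that at most $q$ products are used whenever $\|x-x_p\|=\varepsilon$. Then*
$$3q+3\ge\min\Big\{m,\ \frac\kappa2\ln\frac1{4\kappa^{3/2}M\varepsilon}\Big\}.$$

*Proof* Assume that $3q+4\le m$, and let $\theta:=1-1/\kappa$. Let $K$ be the matrix that preserves the spans of the odd and of the even coordinate vectors, with
$$Ke_i=e_i-\theta e_{i+2}\ \ (i\text{ odd}),\qquad K^Te_i=e_i-\theta e_{i+2}\ \ (i\text{ even}),$$
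where $e_i:=0$ for $i>m$. Its singular values lie in $[1/\kappa,2]$, and
$$K^{-1}e_1=e_1+\theta e_3+\cdots,\qquad K^{-T}e_2=e_2+\theta e_4+\cdots.$$

We take $A=O_1KO_2^T$ and choose the columns of the orthogonal matrices $O_1,O_2$ during the run. Start with two columns of each. Put $x:=O_2e_2$ and $h(x):=tO_1e_1$, where $t:=\varepsilon/\|K^{-1}e_1\|\ge\varepsilon/\sqrt\kappa$.

Suppose that $j$ columns of each matrix are fixed when a product is requested. Choose column $j+1$ of the appropriate matrix so that the requested vector lies in the span of its first $j+1$ columns. Then extend both matrices to $j+3$ columns. This determines the answer, because $K$ has bandwidth two. After $q$ products, complete the matrices and set $b:=Ax-h(x)$.

Then $x-x_p=tO_2K^{-1}e_1$ has norm $\varepsilon$, and the even coordinates of $-O_1^T\mu_p$ are those of $K^{-T}e_2$. Coordinates $3q+3$ and $3q+4$ vanish on $O_1^TU$ and on $O_2^TV$. So the product of the distances in Lemma 5.2 is at least $t\theta^{3q+2}$. With $\gamma=1/(2\kappa)$, the problem $p'$ belongs to the stated class, and we obtain
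$$M\varepsilon^2\ge\frac{\varepsilon\,\theta^{3q+2}}{4\kappa^{3/2}} .$$
The result follows from $\theta\ge e^{-2/\kappa}$. □

## 6 A Lower Bound on the Arithmetic Cost

Suppose now that the whole Jacobian is available and that $k=0$. A *rational program of length $T$* is a finite tree whose inputs are the entries of $(A,b,x)$. Each node either applies $+,-,\times$ or $/$ to inputs, real constants and earlier results, or branches on the sign of one of them. Each path contains at most $T$ arithmetic operations. The output is a semialgebraic function, defined where no division by zero occurs.

For such functions, a very weak form of exactness implies Definition 2.2(b).

**Lemma 6.1** *Let $w^1,w^2,\dots$ be semialgebraic functions of $(A,b,x)$. Suppose that, for each $p\in\mathcal O$, some $w^c_p$ is differentiable near $x_p$ and has a strict local minimum there. Then some $w^c$ is stationary-exact on a nonempty open subset of $\mathcal O$.*

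*Proof* For such $p$ and $c$, the point $x_p$ is an isolated stationary point. Otherwise, the curve selection lemma would give an arc of stationary points issuing from $x_p$. The function $w^c_p$ would be constant on this arc, contradicting strictness.

We may take $\mathcal O$ to be a ball. By the Tarski–Seidenberg theorem, the problems for which $w^c$ satisfies the conditions of Definition 2.2(b) with $\rho=1/j$ form a semialgebraic set. These countably many sets cover $\mathcal O$. One of them has positive measure, and hence nonempty interior. □

Let $\mathcal P_s$ be the closure, with respect to coefficients, of the set of real polynomials computable without division using at most $s$ multiplications. Linear operations are free. This class is invariant under scaling and affine substitutions. We use two classical results.

- *Baur–Strassen* [20]. If a polynomial is computed with $s$ multiplications, then all its first partial derivatives can be computed with $3s$ multiplications.
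- *Bini* (see [21, Chaps. 15 and 20]). If the trilinear form $\operatorname{tr}(XYZ)$ on $l\times l$ matrices is a limit of tensors of rank at most $r$, then $l^\omega\le r$.

The next lemma is, up to constants, a theorem of Andrews [22], which builds on Andrews and Forbes [23]. Related reductions appear in [24]. We include a short proof of the form that we need.

**Lemma 6.2** *If a nonzero $\Phi\in\mathcal P_s$ vanishes on all singular $m\times m$ matrices, then $6s\ge\lfloor m/3\rfloor^\omega$.*

*Proof* Expand
$$\Phi(P\operatorname{diag}(\delta)\,Q)=\sum_\beta c_\beta(P,Q)\,\delta^\beta,$$
keeping only the nonzero polynomials $c_\beta$. Every exponent that occurs has $\beta_i\ge1$ for all $i$, because the left side vanishes when $\delta_i=0$. Choose integers $0<a_1<\dots<a_m$ such that $\langle a,\beta\rangle$ has a unique minimizer $\beta$ among these exponents. Then fix $P,Q$ with $c_\beta(P,Q)\ne0$, and put $\Theta:=\operatorname{diag}(\tau^{a_i})$.

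If the leading principal minors of $B$ are nonzero, write $B=B_-DB_+$, with $D$ diagonal and $B_-,B_+$ lower and upper unit triangular. Then
$$\Theta B\Theta=(\Theta B_-\Theta^{-1})(\Theta D\Theta)(\Theta^{-1}B_+\Theta),$$
and the outer factors tend to $I$ as $\tau\to0$. Consequently,
$$\tau^{-2\langle a,\beta\rangle}\,\Phi(P\Theta B\Theta Q)\ \longrightarrow\ c_\beta(P,Q)\prod_iD_{ii}^{\beta_i}.$$
Polynomials of bounded degree that converge on an open set converge coefficientwise. So $\prod_iD_{ii}^{\beta_i}$ agrees with a polynomial in $\mathcal P_s$.

Let $l:=\lfloor m/3\rfloor$, and substitute
$$B=\begin{bmatrix}I&Y&0\\0&I&Z\\X&0&I\end{bmatrix},$$
with $l\times l$ blocks, padded by an identity block if necessary. The first $2l$ pivots equal $1$, and the next $l$ are the pivots of the Schur complement $I+XYZ$. Hence the resulting polynomial is $1+\sum_i\beta_{2l+i}(XYZ)_{ii}$ plus terms of degree at least six. After rescaling the rows of $X$, we have a member of $\mathcal P_s$ whose trilinear part is $\operatorname{tr}(XYZ)$.

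Finally, consider any polynomial in $(X,Y,Z)$ computed with $s$ multiplications. Its derivatives with respect to $Z$ are computed with $3s$ multiplications. The quadratic part of a product is the product of the linear parts of its factors, plus a linear combination of their quadratic parts. So the quadratic parts of these derivatives lie in the span of $3s$ products of linear forms. Each such product contributes at most two rank-one terms bilinear in $(X,Y)$. Thus the trilinear part of the polynomial has rank at most $6s$. Passing to the limit and applying Bini's theorem completes the proof. □

**Theorem 6.1** *Let $n>m$, and let $w^1,w^2,\dots$ be computed by rational programs of length $T$. Suppose that, for each $p$ in a nonempty open set of test problems, some $w^c_p$ is differentiable near $x_p$ and has a strict local minimum there. Then*
$$36\,T+18\ \ge\ \lfloor m/3\rfloor^\omega .$$

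*Proof* By Lemma 6.1, we can apply Lemma 5.3 to one of the functions $w^c$. For each $d$, the difference $E_d(B,t)$ is computed by a tree with at most $2T+1$ operations on each path, whose inputs are affine in $(B,t)$.

Represent each intermediate result by a numerator and a denominator, at a cost of at most three multiplications per operation. This gives a finite family of polynomials in $(B,t)$, each computable with $s:=6T+3$ multiplications. Their signs determine the paths and the signs of all the $E_d$.

Write each nonzero member of the family as $t^j(\Phi(B)+t\Psi(B,t))$, with $\Phi\ne0$. Dividing by $t^j$ and letting $t\to0$ shows that $\Phi\in\mathcal P_s$. By Lemma 6.2, it suffices to prove that one of these $\Phi$ vanishes on all singular matrices.

Suppose that none does. The singular matrices are the products $B'B''$ with $B'\in\mathbb R^{m\times(m-1)}$ and $B''\in\mathbb R^{(m-1)\times m}$. Each $\Phi(B'B'')$ is then a nonzero polynomial, and the pairs with $B'B''\in\mathcal B$ form a nonempty open set. So there is a singular $B_1\in\mathcal B$ at which no $\Phi$ vanishes.

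For $B$ near $B_1$ and small $t>0$, all polynomials in the family have constant sign. By Lemma 5.3(a) at $B_1$, we get $E_d(B,t)\ge0$ for all $d$ and all such $(B,t)$. This contradicts Lemma 5.3(b) at a nearby nonsingular matrix. □

Given $f$, $\nabla f$, $h$ and $Jh$ at a point, the penalties of [4] and [1] for (NLP) are evaluated by forming and inverting a positive definite matrix of order $m$. With fast block algorithms [21], this takes $O(nm^{\omega-1+\varepsilon})$ operations for every $\varepsilon>0$. For $m<n=O(m)$, their exponent is therefore optimal. In particular, a rational differentiable exact penalty costing only a constant number of dense Jacobian products would prove that $\omega=2$.

## 7 Conclusion

For general Jacobians, the cost of the least squares problem in [1] cannot be removed by choosing another differentiable exact penalty in the original variables. Fletcher's function uses the least possible number of products among value-exact penalties, and it has the least possible exponent among rational programs. Auxiliary variables replace products at the rate of $1/\alpha$ products per variable, up to an additive constant. For Lipschitz gradients, exact penalties and exact augmented Lagrangians are thus the two ends of an optimal trade-off.

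The bounds concern a deterministic evaluation from scratch. They leave room for savings from special structure, or from reusing information between nearby points of a line search. We do not know whether the factor $1/2$ in Theorem 5.2 can be removed, whether Theorem 6.1 extends to penalties with auxiliary variables, or whether Theorem 4.1 can be strengthened to exclude spurious local minimizers.
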